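# A Short Proof of the Optimal Window Length for Online Kernel CUSUM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wei and Xie that online kernel CUSUM needs a window of order $\log\gamma$ to match an oracle with unlimited memory, where $\gamma$ is the required Average Run Length (ARL). Up to a bounded term, the Scan $B$-statistic is the squared norm of a normalized sum of independent bounded vectors. One application of the bounded differences inequality therefore controls both the ARL and the Expected Detection Delay (EDD). The proof covers fixed and redrawn reference blocks, and in the latter case it also gives the exact leading constant. For fixed blocks, we show that the theorem holds whenever the optimal window exists, and we characterize the degenerate case in which it does not.

## 1. Introduction

Online change-point detection asks for a stopping rule that reacts quickly to a change in distribution and rarely raises a false alarm. Since the change time is unknown, procedures descended from the Cumulative Sum (CUSUM) chart (Page, 1954) maximize over candidate locations. To keep the cost bounded, the search is restricted to a recent window, and one must decide how long that window should be.

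Wei and Xie (2022) studied this question for online kernel CUSUM, which maximizes the Scan $B$-statistic of Li et al. (2019) over the block size. Their Theorem 1 states that a threshold of order $\log\gamma$ gives an ARL of at least $\gamma$. It also states that the shortest window with EDD within $\varepsilon$ of the oracle's has the same order.

In this paper, we derive that theorem from a single estimate: after the change, the square root of the statistic is essentially a multiple of $\sqrt B$, with a sub-Gaussian error whose scale does not depend on $B$. Without a change, the multiple is zero. A union bound then rules out early alarms, and a geometric series rules out late ones. We use no lemma of Wei and Xie, and the only concentration result we quote is McDiarmid's inequality. Table 1 compares the two arguments.

*Table 1. Ingredients of the two proofs.*

| Claim | Wei and Xie (2022) | This paper |
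|---|---|---|
| ARL with a window | Poisson approximation, exponential tilting, localization, moment expansion | Union bound |
| ARL of the oracle | Azuma and U-statistic inequalities, union bound | The same union bound |
| Short windows fail | Product over overlapping blocks | The same union bound |
| Long windows suffice | Product over overlapping blocks, tail summation | Geometric series over disjoint blocks |

### 1.1. Literature

*Concentration of kernel statistics.* Applying McDiarmid's inequality to the biased estimator of the Maximum Mean Discrepancy (MMD) is standard (Gretton et al., 2012), and Lemma 1 adapts that argument. Union bounds over times and split points are also standard in online detection (Yu et al., 2020). The work closest to our method is Kalinke and Gavioli-Akilagun (2025). For a different procedure, based on random Fourier features, they prove an ARL guarantee of the same form as Lemma 2 and a high-probability delay bound. The theorem considered here requires an additive comparison of two expected delays, with reference data that may be reused forever. We know of no proof of it other than the original.

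*Window-limited procedures.* Logarithmic windows for parametric procedures go back to Lai (1995, 1998), from whom we borrow the device of bounding the delay through disjoint blocks. Ray Choudhury and Xie (2026) likewise bound the delay of a kernel scan through a one-window crossing probability. Conditioning on a reused reference sample is familiar from distribution-free control charts (Chakraborti et al., 2004).

## 2. Methodology

### 2.1. Preliminaries

We observe independent and identically distributed (i.i.d.) data $Y_1,Y_2,\dots$. Their density is $p$ under $\mathbb P_\infty$ (no change) and $q$ under $\mathbb P_0$ (immediate change). A stopping time $T$ has ARL $\mathbb E_\infty[T]$ and EDD $\mathbb E_0[T]$.

We write $[n]=\{1,\dots,n\}$. As in Wei and Xie (2022), $f\sim g$ means that $f/g$ eventually lies between two positive constants. The kernel $k$, the densities, the number of blocks $N\ge1$ and the tolerance $\varepsilon>0$ are held fixed in all limits.

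### 2.2. Kernel MMD-Based Detection Procedures

For $2\le B\le t$, the Scan $B$-statistic is
$$
Z_B(t)=\frac{\rho}{N\sqrt{B(B-1)}}\sum_{n=1}^N\ \sum_{\substack{i,j\in[B]\\ i\ne j}}h\big(X_i^{(n)},X_j^{(n)},Y_{t+1-i},Y_{t+1-j}\big),
$$
where
$$
h(x,x',y,y')=k(x,x')+k(y,y')-k(x,y')-k(x',y).
$$
The constant $\rho>0$ normalizes the null variance and depends only on $k$, $p$ and $N$. Its value plays no role below.

For each $(t,B)$, the $NB$ reference points $X_i^{(n)}$ are i.i.d. with density $p$. The collection of all reference points is independent of the data stream, and expectations average over both. Reference points may be shared among different $(t,B)$ in any way. Two arrangements are singled out:

- *Fixed blocks:* one i.i.d. array $(X_i^{(n)})_{n\in[N],\,i\ge1}$ serves for all $(t,B)$, as in Algorithm 1 of Wei and Xie.
- *Fresh blocks:* the collections used at different times are independent.

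For a threshold $b>0$ and an integer $w\ge2$, online kernel CUSUM and the oracle stop at
$$
T_w=\inf\Big\{t\ge2:\max_{2\le B\le \min(w,t)}Z_B(t)>b\Big\},\qquad
T_{\rm o}=\inf\Big\{t\ge2:\max_{2\le B\le t}Z_B(t)>b\Big\}.
$$
Wei and Xie use "$>b$" in their algorithm and their oracle, and "$\ge b$" in their displayed definition of $T_w$. The two versions agree almost surely for all but countably many $b$.

## 3. Theoretical Properties

### 3.1. Assumptions on kernels

Let $k$ be a measurable positive semi-definite kernel. We write $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a measurable map $\phi$ into a separable Hilbert space $\mathcal H$. The Mercer expansion assumed by Wei and Xie gives such a representation; see also the end of Appendix A. With $X$ drawn from $p$ and $Y$ from $q$, their two assumptions are
$$
0\le k(x,y)\le K\quad\text{for all }x,y, \tag{A1}
$$
$$
\mathcal D(p,q)=\|\mathbb E\phi(Y)-\mathbb E\phi(X)\|^2>0. \tag{A2}
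$$
Both are in force throughout. We abbreviate
$$
\sigma^2=2\rho K,\qquad \Delta=\rho\,\mathcal D(p,q).
$$

Let $\mathcal V$ be the closed convex hull of the support of $\phi(X)$. We call the change *degenerate* if $\phi(Y)$ is almost surely equal to a single point of $\mathcal V$. This cannot happen for the Gaussian kernel, or any other characteristic kernel, when $q$ is a density on $\mathbb R^d$.

### 3.2. Concentration of the Detection Statistic

The $N$ blocks share the same observations, so their MMD estimates are dependent. Grouping the terms by observation restores independence. Define
$$
\xi_i=\sqrt{\rho/N}\,\Big(\phi(Y_{t+1-i})-\phi(X_i^{(n)})\Big)_{n\in[N]}\in\mathcal H^N,
\qquad
R_B(t)=\frac1{\sqrt B}\Big\|\sum_{i=1}^B\xi_i\Big\|.
$$

**Lemma 1 (Concentration).** *Let $2\le B\le t$, $Z=Z_B(t)$ and $R=R_B(t)$. For $b>0$,*
$$
R^2>b+\sigma^2\ \Longrightarrow\ Z>b\ \Longrightarrow\ R^2>b. \tag{1}
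$$
*For $x\ge0$,*
$$
\mathbb P_\infty\big(R\ge\sigma(1+x)\big)\le e^{-x^2/2},\qquad
\mathbb P_0\big(|R-\sqrt{B\Delta}|\ge\sigma(1+x)\big)\le e^{-x^2/2}. \tag{2}
$$

The proof is in Appendix A.

### 3.3. Average Run Length (ARL)

One bound controls false alarms and also shows that a short window is slow to detect.

**Lemma 2 (Lower bound on the run length).** *Let $m\ge1$ and $r=\sigma(1+2\sqrt{\log m})$.*

*(a) If $\sqrt b\ge r$, then $\mathbb E_\infty[T_w]\ge\mathbb E_\infty[T_{\rm o}]\ge m/2$ for every $w$.*

*(b) If $\sqrt b\ge r+\sqrt{w\Delta}$, then $\mathbb E_0[T_w]\ge m/2$.*

The proof is in Appendix B.

### 3.4. Expected Detection Delay (EDD)

Since $T_w\ge T_{\rm o}$, the loss $\ell(w)=\mathbb E_0[T_w]-\mathbb E_0[T_{\rm o}]$ is non-negative.

**Lemma 3 (Upper bounds on the delay).** *As $b\to\infty$:*

*(a) $\mathbb E_0[T_{\rm o}]=\mathcal O(b)$.*

*(b) With fresh blocks, $\ell(\lceil\theta b/\Delta\rceil)\to0$ for every $\theta>1$.*

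*(c) If the change is non-degenerate, then $\ell(\lceil Cb\rceil)\to0$ for some constant $C$, for any arrangement of the blocks.*

The proof is in Appendix C.

### 3.5. Optimal Window Length

Following Wei and Xie, let
$$
\mathcal C_\gamma=\{T:\mathbb E_\infty[T]\ge\gamma\},\qquad
w^\star=\min\{w\ge2:\ 0\le\ell(w)\le\varepsilon\}.
$$

**Theorem 1 (Optimal window length).** *Assume (A1) and (A2), and fix $N\ge1$ and $\varepsilon>0$. Let $\gamma\to\infty$, and choose $b\sim\log\gamma$ with*
$$
b\ge2\rho K\big(1+2\sqrt{\log(2\gamma)}\big)^2,
$$
*for example $b=c\log\gamma$ with $c>8\rho K$. Then $T_{\rm o}\in\mathcal C_\gamma$ and $T_w\in\mathcal C_\gamma$ for all $w\ge2$. Moreover:*

*(a) If the change is non-degenerate, then for any arrangement of the blocks,*
$$
w^\star\ \sim\ \frac{6b}{\rho\mathcal D(p,q)}+\frac{512K^2\log(3/\varepsilon)}{b^2\min\big\{\frac N4,\frac b{\rho\mathcal D(p,q)}\big\}}\ \sim\ \log\gamma. \tag{3}
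$$

*(b) With fresh blocks, (3) holds for every change, and more precisely*
$$
w^\star=\frac{b}{\rho\mathcal D(p,q)}\,(1+o(1)).
$$

*(c) With fixed blocks and a degenerate change, $\mathbb E_0[T_w]=\infty$ for all $w\ge2$ and $b>0$, so $w^\star$ does not exist.*

The proof is in Appendix D.

The ARL guarantee and (3) are the assertions of Theorem 1 in Wei and Xie (2022). By (a) and (c), they hold for the original algorithm in every case where $w^\star$ is defined. The following remarks show that the qualifications in our statement are necessary.

**Remark 1 (Degenerate changes).** On $[0,2)$, let $k(x,y)=\mathbf 1\{\lfloor x\rfloor=\lfloor y\rfloor\}$. Let $p$ be uniform on $[0,2)$ and $q$ uniform on $[0,1)$. Then (A1) and (A2) hold with $K=1$ and $\mathcal D(p,q)=1/2$, and the change is degenerate. So case (c) occurs and must be excluded from the original statement.

**Remark 2 (Choice of threshold).** The constant in $b\sim\log\gamma$ cannot be arbitrarily small. Since the statistic has positive null variance, $\phi(X)$ is not almost surely constant. Step 3 of Appendix C does not use (A2), so it applies with $p$ in place of $q$. It gives $\mathbb E_\infty[T_{\rm o}]\le La^{-L}=e^{\mathcal O(b)}$, where $L=\mathcal O(b)$ and $a>0$ is constant. It also gives $\mathbb P_\infty(Z_L(L)>b)\ge a^L$. Thus the null tail bound of order $e^{-cb^2}$, uniform in $B$, that the original proof uses for the oracle is not available.

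**Remark 3 (Constants for fixed blocks).** With fixed blocks, (3) is a statement about order only. Take $k(x,y)=e^{-(x-y)^2}$, with $p$ uniform on $[0,1]$ and $q$ uniform on $[0,\tau]$ for some $\tau<1$. With probability $\tau^{Nw}$, all reference points used by $T_w$ lie in $[0,\tau]$. On that event, $R_B(t)^2\le2\rho\tau^2B$ at all times for all $B\le w$, so (1) forces $w^\star>b/(2\rho\tau^2)$. As $\tau\to0$, $\mathcal D(p,q)$ has a positive limit. Hence no universal multiple of $b/\Delta$ bounds $w^\star$.

## 4. Conclusion and Discussions

The logarithmic window comes from comparing three quantities: the signal $\sqrt{w\Delta}$, the threshold $\sqrt b$, and the largest null fluctuation over $\gamma$ steps, which has order $\sqrt{\log\gamma}$. No asymptotic formula for the ARL or the EDD is needed. Our explicit threshold is conservative and is not meant to replace numerical calibration. We leave open the exact leading constant of $w^\star$ for fixed blocks, where rare reference samples affect the expected delay.

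# Appendix

## A. Proof of Lemma 1

We use the inequality of McDiarmid (1989). If a function $F$ of $B$ independent random elements changes by at most $c$ when any one argument is changed, then
$$
\mathbb P(F\ge\mathbb EF+s)\le \exp\{-2s^2/(Bc^2)\}\qquad\text{for } s\ge0.
$$

By (A1), $\|\xi_i\|^2\le2\rho K=\sigma^2$. Since $h(x,x',y,y')=\langle\phi(y)-\phi(x),\phi(y')-\phi(x')\rangle$,
$$
\sqrt{B(B-1)}\,Z=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle=BR^2-\sum_i\|\xi_i\|^2. \tag{4}
$$
The last sum is at most $B\sigma^2$, and it is at least $R^2$ by Cauchy–Schwarz. Hence
$$
B(R^2-\sigma^2)\le\sqrt{B(B-1)}\,Z\le(B-1)R^2,
$$
which gives (1).

Under either measure the $\xi_i$ are i.i.d. Their mean $\mu$ is zero under $\mathbb P_\infty$ and satisfies $\|\mu\|^2=\Delta$ under $\mathbb P_0$. Put $F=B^{-1/2}\|\sum_i(\xi_i-\mu)\|$. Then $\big|R-\sqrt B\|\mu\|\big|\le F$ by the triangle inequality, and
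$$
(\mathbb EF)^2\le\mathbb E[F^2]=\mathbb E\|\xi_1-\mu\|^2\le\sigma^2.
$$
Changing one $\xi_i$ changes $F$ by at most $2\sigma/\sqrt B$. McDiarmid's inequality with $s=\sigma x$ gives (2). ∎

*Note on the feature map.* Separability is no restriction. By Bessel's inequality, the natural map from the reproducing kernel Hilbert space of $k$ to $L^2(p+q)$ is Hilbert–Schmidt. So the orthogonal complement $\mathcal H$ of its null space is separable. Let $\phi(x)$ be the projection of $k(x,\cdot)$ onto $\mathcal H$. Then $\|\phi(x)\|^2\le K$, and $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for almost every $(x,y)$. This suffices, because $Z_B(t)$ evaluates $k$ only at pairs of independent points.

## B. Proof of Lemma 2

Consider $T_{\rm o}$ under $\mathbb P_\infty$ in case (a), and $T_w$ under $\mathbb P_0$ in case (b). By (1) and (2) with $x=2\sqrt{\log m}$, each statistic that the procedure examines exceeds $b$ with probability at most $m^{-2}$. There are at most $m^2/2$ pairs with $2\le B\le t\le m$. So the stopping time exceeds $m$ with probability at least $1/2$, and its mean is at least $m/2$. The inequality $T_w\ge T_{\rm o}$ completes (a). ∎

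## C. Proof of Lemma 3

*Step 1: a long block crosses the threshold.* Fix $\theta>1$, and choose $\eta>0$ with $(1-\eta)\sqrt\theta>1$. For large $b$ and all $B\ge\theta b/\Delta$,
$$
\sqrt{b+\sigma^2}+\sigma\le(1-\eta)\sqrt{B\Delta}.
$$
By (1), the event $Z_B(t)\le b$ then implies $R_B(t)\le\sqrt{B\Delta}-\sigma-\eta\sqrt{B\Delta}$. With $\alpha=\eta^2\Delta/(2\sigma^2)$, inequality (2) gives
$$
\mathbb P_0(Z_B(t)\le b)\le e^{-\alpha B}\qquad\text{for }\theta b/\Delta\le B\le t. \tag{5}
$$
Taking $B=t$ gives $\mathbb P_0(T_{\rm o}>t)\le e^{-\alpha t}$ for $t\ge\theta b/\Delta$. Summing over $t$ proves (a).

*Step 2: a geometric series.* Let $w\ge\theta b/\Delta$. The two procedures agree up to time $w$, so $T_w-T_{\rm o}\le(T_w-w)^+$ and $\mathbb P_0(T_w>w)\le e^{-\alpha w}$. Suppose that an integer $L\ge1$ and a number $\pi>0$ satisfy
$$
\mathbb P_0(T_w>s+L)\le(1-\pi)\,\mathbb P_0(T_w>s)\qquad\text{for all integers }s\ge0. \tag{6}
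$$
Then
$$
\ell(w)\le\sum_{s\ge w}\mathbb P_0(T_w>s)\le L\sum_{j\ge0}(1-\pi)^j e^{-\alpha w}=\frac L\pi\,e^{-\alpha w}. \tag{7}
$$
With fresh blocks, $Z_w(s+w)$ is independent of the event $\{T_w>s\}$. By (5), condition (6) holds with $L=w$ and $\pi=1/2$ for large $b$. Thus $\ell(w)\le2we^{-\alpha w}$, which proves (b).

*Step 3: arbitrary reference points.* Let the change be non-degenerate. If the support of $\phi(Y)$ has two distinct points $v_1,v_2$, put $\delta=\|v_1-v_2\|/4$. Otherwise the support is one point $v_1=v_2\notin\mathcal V$, and we put $\delta=\operatorname{dist}(v_1,\mathcal V)/2$. In both cases, every point of $\mathcal V$ is at distance at least $2\delta$ from $v_1$ or from $v_2$. Set
$$
a=\min_{j=1,2}\mathbb P_0\big(\|\phi(Y)-v_j\|<\delta\big)>0,\qquad
L=\Big\lfloor\frac{b+\sigma^2}{\rho\delta^2}\Big\rfloor+2.
$$

Condition on all reference points and consider $Z_L(s+L)$. Let $\bar x_n$ be the mean feature vector of its $n$th reference block, and let $\bar x=N^{-1}\sum_n\bar x_n$. Almost surely $\bar x\in\mathcal V$, so we can pick $j$ with $\|v_j-\bar x\|\ge2\delta$.

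With conditional probability at least $a^L$, all of $\phi(Y_{s+1}),\dots,\phi(Y_{s+L})$ lie within $\delta$ of $v_j$. Their mean $\bar y$ then does too, and by convexity
$$
R_L(s+L)^2=\frac{\rho L}N\sum_{n=1}^N\|\bar y-\bar x_n\|^2\ \ge\ \rho L\|\bar y-\bar x\|^2\ \ge\ \rho L\delta^2>b+\sigma^2.
$$
So $Z_L(s+L)>b$ by (1). This event is conditionally independent of $\{T_w>s\}$. Hence (6) holds with $\pi=a^L$ whenever $w\ge L$.

Both $L$ and $\log(L/\pi)$ are $\mathcal O(b)$. For $w=\lceil Cb\rceil$ with $C$ large enough, (7) therefore applies and its right side tends to zero. This proves (c). ∎

## D. Proof of Theorem 1

*Under $H_0$.* Lemma 2(a) with $m=2\gamma$ gives $T_w,T_{\rm o}\in\mathcal C_\gamma$.

*Under $H_1$.* Fix $0<\theta<1$ and take $m=b^2$ in Lemma 2(b), so that $r=o(\sqrt b)$. For large $b$, every $w\le\theta b/\Delta$ has $\mathbb E_0[T_w]\ge b^2/2$. By Lemma 3(a), all these windows have $\ell(w)>\varepsilon$. Hence $w^\star\ge(1-o(1))\,b/\Delta$.

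Conversely, Lemma 3(c) gives $w^\star\le\lceil Cb\rceil$ for a non-degenerate change and large $b$. Lemma 3(b) gives $w^\star\le(1+o(1))\,b/\Delta$ for fresh blocks. The middle expression in (3) equals $6b/\Delta+o(1)$, so (a) and (b) follow.

*The exceptional case (c).* Let the blocks be fixed, and let $\phi(Y)=v\in\mathcal V$ almost surely. Then $Z_B(t)$ does not depend on $t$. Let $S$ be the support of $\phi(X)$. Since $v$ lies in the closed convex hull of $S$, we have $\inf_{u\in S}\langle v-u,g\rangle\le0$ for every $g\in\mathcal H$. We can therefore choose $u_1,\dots,u_w\in S$ successively so that
$$
\Big\langle v-u_j,\ \sum_{i<j}(v-u_i)\Big\rangle<\frac b{2\rho}\qquad\text{for }2\le j\le w.
$$
If $\phi(X_i^{(n)})=u_i$ for all $n\in[N]$ and $i\in[w]$, then (4) gives $\sqrt{B(B-1)}\,Z_B(t)<(B-1)b$. Thus $Z_B(t)<b$ for all $2\le B\le w$.

These finitely many strict inequalities persist when each $\phi(X_i^{(n)})$ is close enough to $u_i$. That event has positive probability because $u_i\in S$, and on it $T_w=\infty$. Hence $\mathbb E_0[T_w]=\infty$. On the other hand, $\mathbb E_0[T_{\rm o}]<\infty$ by Lemma 3(a) and monotonicity in $b$. So no window has finite loss. ∎
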